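# Slow states of nonreciprocal associative memory models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overloaded Hopfield network still relaxes into very slow states, which its fixed-point mean-field equations do not describe. We prove that, in an explicit parameter range, this requires exactly reciprocal couplings. Our network has $N$ tanh neurons with gain $g$. It stores finitely many binary patterns together with $\alpha N$ Gaussian ones, and the pre- and postsynaptic factors of its Hebb rule have correlation $0\le\rho<1$. Suppose that $\rho g(\rho+\sqrt\alpha)<1$. We show that every sufficiently slow, active state found by *any* procedure using at most $\delta N$ products with the weight matrix is close to a solution of the replica-symmetric equations that satisfies the de Almeida–Thouless inequality. Conversely, each such solution is attained to any fixed accuracy with a bounded number of products. The equations therefore give the exact threshold for finding active states of rest. Apart from at most two exceptional gains, the speed of an overloaded network stays above a fixed multiple of its norm, for order $N$ discrete steps or continuous time of order $N^{1/4}$. The classification also holds at larger gain for sufficiently saturated states, provided $\rho g\sqrt\alpha<1$. It fails at $\rho=1$.

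## I. Introduction

In a Hopfield network, recall ends when activity stops changing [1]. The classical theory accordingly writes replica-symmetric equations for a fixed point and defines capacity as the load at which their retrieval solution disappears [2, 3].

Clark [4] argued that this criterion misses much of the network's behavior. His numerical solution of the dynamical mean-field theory shows an overloaded network approaching a stored pattern and then creeping through slow regions of its energy landscape. He suggested that neural circuits could use these transients. The energy landscape, however, exists only for symmetric weights, which real circuits do not have. For random networks, Clark asks whether the nonstationary relaxation of the symmetric case survives imperfect reciprocity. For memory networks, Hertz, Grinstein and Solla [5] and Parisi [6] proposed in 1986 that asymmetry removes spin-glass states while sparing memories.

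We determine which slow states a nonreciprocal Hebbian network can reach at extensive load. The correlation $\rho$ between the two factors of the Hebb rule may be arbitrarily close to one. The uncondensed patterns are Gaussian, and our main parameter range is $\rho g(\rho+\sqrt\alpha)<1$. This range contains every $\rho<1$ when $g(1+\sqrt\alpha)\le1$.

Our approach is to regard the network as one of many procedures that learn about the weights only by multiplying vectors by them. In the stated range, the active slow states accessible to this whole class are exactly the replica-symmetric solutions that satisfy the de Almeida–Thouless (AT) inequality [7]. A bounded number of products attains each such solution, and a small multiple of $N$ products attains nothing else (Theorems 1 and 2).

Two consequences follow (Theorem 3). An active network can come nearly to rest only while it has a macroscopic overlap with a binary memory, and above capacity it cannot do so at all. At $\rho=1$ there is an interval of gains in which an overloaded network stays active and becomes arbitrarily slow (Proposition 2).

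These results concern states of arbitrarily small speed at fixed parameters. They do not exclude transient retrieval, and they do not establish convergence to a stationary chaotic state. Earlier work and the remaining restrictions are reviewed in the Discussion.

## II. Nonreciprocal Hopfield model

### A. Neuronal formulation

Fix a load $\alpha>0$, a gain $g>0$, an integer $s\ge1$ and $\rho\in[0,1]$. Put $\beta=g/\sqrt\alpha$ and $P=\alpha N$. Rounding $P$ perturbs the operators below by $O(1/N)$, and we ignore it.

The *target* patterns $\xi^1,\dots,\xi^s$ are uniform on $\{\pm1\}^N$. The *background* patterns $\xi^{s+1},\dots,\xi^{s+P}$ are standard Gaussian vectors. Each pattern has a postsynaptic copy
$$\tilde\xi^\mu=\rho\,\xi^\mu+\sqrt{1-\rho^2}\,\omega^\mu ,$$
where $\omega^\mu$ is standard Gaussian. All the $\xi^\mu$ and $\omega^\mu$ are independent. With $\phi=\tanh$, the network obeys
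$$\dot x=r(x):=-x+\beta W\phi(x),\qquad W=\frac1N\sum_{\mu=1}^{s+P}\tilde\xi^\mu(\xi^\mu)^{\mathsf T}.\tag{1}$$
At $\rho=1$ this is the pairwise model of Ref. [4] with Gaussian uncondensed patterns.

We write $\operatorname{av}$ for the average of the entries of a vector. Products and functions of vectors act entrywise. Inner products are normalized: $\langle v,v'\rangle=\operatorname{av}(vv')$ and $\|v\|^2=\langle v,v\rangle$.

The *speed* of a state is $\|r(x)\|$, its *activity* is $q(x)=\|\phi(x)\|^2$, and its *overlaps* are $m^\mu(x)=\langle\xi^\mu,\phi(x)\rangle$ for $\mu\le s$. Let $\mathcal L(x)$ be the empirical law of $\big((\xi_i^\mu,\tilde\xi_i^\mu)_{\mu\le s},x_i\big)$ over neurons $i$. Distances between laws are taken in the bounded-Lipschitz metric.

### B. Forward procedures

A *forward procedure* knows the targets and their copies. It has private randomness and unlimited computing power. It learns about the background only through products $Wv$, where each $v$ may depend measurably on all earlier answers. It finally outputs a state $x$.

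The discretized network is an example. It remains one if we add noise, gain modulation or a feedback controller. In every case, speed is measured by the vector field in Eq. (1).

### C. Fixed-point equations and capacity

Let $(\xi^\mu,\tilde\xi^\mu)_{\mu\le s}$ now denote the target entries at one neuron, and let $G$ be an independent standard Gaussian. Consider
$$X=\beta\sum_{\mu\le s}m^\mu\tilde\xi^\mu+gK\sqrt q\,G+F\phi(X),\qquad m^\mu=\mathbb E\,\xi^\mu\phi(X),\qquad q=\mathbb E\,\phi(X)^2,\tag{2}$$
together with, for $D=\phi'(X)$,
$$u=\frac{D}{1-FD},\qquad S=\mathbb Eu,\qquad K(1-\rho\beta S)=1,\qquad F=\rho\beta\alpha K.\tag{3}$$
At $\rho=1$ these are the fixed-point equations in Appendix B of Ref. [4]. When $F<1$, the first equation in (2) determines $X$ uniquely. The AT inequality is
$$g^2K^2\,\mathbb Eu^2\le1.\tag{4}$$

We call a solution of (2) and (3) *admissible* if $q>0$, $F<1$ and (4) holds. Its law is the joint law of the target entries and $X$. The network is *above capacity* if there is no admissible solution. Section IV C shows that both cases occur.

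We use either of two conditions to ensure $F<1$. The first concerns the parameters, and the second concerns a state:
$$\rho g(\rho+\sqrt\alpha)<1,\tag{A}$$
$$\rho g\sqrt\alpha+\sqrt{\rho\beta\,(1-q(x))}\le1-\gamma.\tag{B$_\gamma$}$$
For example, take the values $g=1.5$ and $\alpha=0.16$ used in Ref. [4]. Since $q\ge(m^\mu)^2$, condition (B$_{0.01}$) holds for every $\rho$ at every state with an overlap of at least $0.98$.

### D. Bipartite formulation

As in Ref. [4], we treat the uncondensed overlaps as a second population. Let $\mathcal H=\mathbb R^N\oplus\mathbb R^P$, with the sum of the two normalized inner products. Populations are indexed by $a\in\{1,2\}$, and $\bar a$ is the other population. A vector is *pure* if it lies in one population.

Let $\Xi$ and $\tilde\Xi$ be the $P\times N$ matrices of background patterns and their copies. Define
$$A=\Xi/\sqrt N,\qquad B=\tilde\Xi^{\mathsf T}/\sqrt P,\qquad J(v_1,v_2)=(Bv_2,Av_1).$$
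The background part of $\beta W$ is $gBA$. Set $\phi_1=\phi$, $\phi_2(y)=gy$ and $\Phi=(\phi_1,\phi_2)$. For a state $x$, put
$$z=(x,A\phi(x)),\qquad v=\Phi(z),\qquad b=\Big(\beta\sum_{\mu\le s}m^\mu(x)\tilde\xi^\mu,\ 0\Big).$$
Then
$$z=b+Jv-(r(x),0).\tag{5}$$
Finally, let $\Lambda$ multiply population $a$ by $\lambda_a$, where $\lambda_1=\sqrt\alpha$ and $\lambda_2=1/\sqrt\alpha$.

## III. Cavity analysis of forward procedures

Throughout this section, $0\le\rho<1$. We first split $J$ into a Gaussian cavity field and a reaction term. The reaction term initially depends on the whole history of the procedure. We show that at a slow state it reduces to a multiple of the present activity, first on the most recent directions and then on all of them.

### A. Gaussian representation

A product with $W$ can be simulated by a product with $A$ followed by one with $B$. We append the product $W\phi(x)$ for the output $x$ and orthonormalize the queries. A redundant query is replaced by a new direction in the same population.

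This gives pure orthonormal vectors $e_1,\dots,e_k$ in alternating populations, each determined by the earlier answers. Their span $H$ contains $v$. Let $P_j$ project onto the span of $e_1,\dots,e_j$. Let $Q_j$ project onto $H_j^+$, the span of $e_{j+1},\dots,e_k$.

There are standard Gaussian vectors $Z_j$, lying in the population opposite to $e_j$ and independent of everything preceding the $j$th answer, such that
$$Je_j=Z_j+\rho\Lambda\sum_{i<j}\langle Z_i,e_j\rangle e_i-\big(1-\sqrt{1-\rho^2}\big)\sum_{i<j}\langle Z_j,e_i\rangle e_i.\tag{6}$$

To verify this, condition on the history. The queries are functions of earlier answers, so they may be treated as fixed. By rotating each population, we may take them along coordinate axes. The next answer is then a new column of $\Xi$ or a new row of $\tilde\Xi$. If an entry's partner in the other matrix has been revealed, the entry equals $\rho$ times that partner plus $\sqrt{1-\rho^2}$ times a fresh Gaussian. Every other entry is a fresh Gaussian. Collect the fresh variables in $Z_j$. Equation (6) follows because $\langle e_j,Je_i\rangle=\langle e_j,Z_i\rangle$ for $i<j$. The factor $\Lambda$ converts between the two normalizations.

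Define $V:H\to\mathcal H$ by $Ve_j=Z_j$. Its adjoint is $V^*f=\sum_j\langle Z_j,f\rangle e_j$. Put $T_j=Q_jV^*$. These operators exchange the populations.

For $j<k$, let $\mathcal K_j$ be the span of the targets, their copies, $e_1,\dots,e_{j+1}$ and $Z_1,\dots,Z_j$. This space is known before answer $j+1$, so it is independent of $(Z_l)_{l>j}$.

Fix a countable family of bounded Lipschitz functions on $\mathbb R^{2s+2}$ that determines probability laws. Let $\mathcal G_n$ be the event that the following three statements hold.

1. For all $h\in H$, both $\|(J-V-\rho\Lambda V^*)h\|$ and $\big|\|Vh\|-\|h\|\big|$ are at most $\|h\|/n$.
2. Let $\Theta$ be any of the first $n$ test functions, and let $j<k$. Let $c$ be any $2s$-tuple of vectors of $\mathcal K_j$ in one population, and let $h,h'\in H_j^+$ lie in the other. If all these vectors have norm at most $n$, then
$$\big|\operatorname{av}\Theta(c,Vh,Vh')-\operatorname{av}\mathbb E\,\Theta(c,G_h,G_{h'})\big|\le1/n.$$
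Here $(G_h,G_{h'})$ is centered Gaussian, with covariance equal to the Gram matrix of $(h,h')$.
3. The empirical law and the second moments of the targets and their copies are within $1/n$ of their expectations.

**Lemma 1.** *For each $n$ there is $\delta>0$ such that, for large $N$ and every procedure using at most $\delta N$ products, $\mathbb P(\mathcal G_n)\ge1-e^{-\delta N}$.*

*Proof.* Let $M_{ij}=\langle e_i,Z_j\rangle\mathbf 1_{i<j}$. By successive conditioning, these entries are independent centered Gaussians with variances at most $1/\min(N,P)$. By (6), the norm of $J-V-\rho\Lambda V^*$ on $H$ is at most $C\|M\|$. Gaussian and chi-square tail bounds on a net show that statement 1 fails with probability at most $e^{Ck-c_nN}$.

For statement 2, condition on $\mathcal K_j$ and fix $c$ and the coefficients of $h,h'$. The summands are independent and bounded, so Hoeffding's inequality applies. When $\|V\|\le2$, both averages are Lipschitz in $(c,h,h')$. These parameters range over balls of dimension $O(k+s)$. A net and a union bound over $j$ give a failure probability of at most $e^{C_n(k+s)-c_nN}$.

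Statement 3 follows from concentration for independent samples. Since $k\le2\delta N+2$, it suffices to choose $\delta$ small. ∎

### B. Regular sequences

A *regular sequence* is a deterministic sequence of realizations whose $n$th member satisfies $\mathcal G_n$ and has $N\ge n$. The procedures may vary with $n$. We suppress the index $n$ and pass to subsequences freely. For vectors, $o(1)$ means that the norm tends to zero.

Take any $j=j_n$ and any bounded $c,h,h'$ as in statement 2. In every limit of the empirical laws,
$$(Vh,Vh')\text{ is centered Gaussian, has the limiting Gram matrix as covariance, and is independent of }c.\tag{7}$$
Because $\|Vh\|-\|h\|\to0$, the entries of $(Vh)^2$ are uniformly integrable. So are the entries of the product of $Vh$ with any vector of bounded norm.

Pairing with $Vh'$ for a maximizing unit vector $h'$ now gives three rules. Here $c,c'\in\mathcal K_j$ are single bounded pure vectors.

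- **(R1)** If $\Theta$ is continuous and $\Theta(c,c')$ has bounded norm, then $T_j\Theta(c,c')=o(1)$.
- **(R2)** If $\tau$ is bounded and continuous, then $T_j(\tau(c)Vh)=\operatorname{av}(\tau(c))\,h+o(1)$ and $\|\tau(c)Vh\|=\|\tau(c)\|\,\|h\|+o(1)$.
- **(R3)** If $\psi'$ is bounded and continuous, then $T_j\psi(c+Vh)=\operatorname{av}\big(\psi'(c+Vh)\big)\,h+o(1)$.

Rule (R3) is Gaussian integration by parts. A fourth rule follows by splitting the average at $(Vh)^2=1/\eta$ and using $\mathbb EG^4=3$.

- **(R4)** If $\|h\|=1$, the entries of $f$ are bounded by $L$, and $\limsup\|f\|\le\eta$, then $\limsup\|f\,Vh\|^2\le(1+3L^2)\eta$.

In particular, a multiplier with bounded entries inside $T_j$ can be replaced by another one at distance $o(1)$. The rules are uniform in $j$, since $j_n$ was arbitrary. They extend to complex vectors and multipliers.

### C. Response to a small increment

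The next lemma treats the linearized fixed-point equation. The vector $p$ represents the part of an increment that is predictable from the past.

**Lemma 2.** *Along a regular sequence, let $z^\circ\in\mathcal K_j$ be bounded, and suppose that the empirical law of its neuronal part converges to that of $X$. Put $D_1=\phi'(X)$ and $D_2=g$. Let $d$ have entries in $[0,1]$ in population 1 and equal to $g$ in population 2, with $d=\Phi'(z^\circ)+o(1)$. Suppose that a unit vector $f\in H_j^+$ and a bounded vector $p$ satisfy*
$$f=d\,(Vf+\rho\Lambda T_jf)+p+o(1),\qquad T_j(\tau(d)p)=o(1)\quad\text{for every continuous }\tau.\tag{8}$$
*Then there are real numbers $F_1,F_2$ with $F_aD_a\ne1$ almost surely, such that $u_a=D_a/(1-F_aD_a)$ satisfy*
$$F_a=\rho\lambda_a\mathbb Eu_{\bar a},\qquad \mathbb Eu_1^2\;\mathbb Eu_2^2\le1.\tag{9}$$
*Along a subsequence, both $\|f_a\|$ have positive limits and*
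$$(1-F_ad_a)f_a=d_aVf_{\bar a}+p_a+o(1).\tag{10}$$

*Proof.* We first solve the equation in (9) with a small imaginary part. For $\zeta=(\zeta_1,\zeta_2)$ with $\operatorname{Im}\zeta_a\ge\kappa>0$, put $u_a^\zeta(t)=t/(1-\zeta_at)$. Then
$$|u_a^\zeta|\le1/\kappa,\qquad \operatorname{Im}u_a^\zeta=|u_a^\zeta|^2\operatorname{Im}\zeta_a.$$
Brouwer's theorem therefore gives a solution of
$$\zeta_a=\rho\lambda_a\,\mathbb Eu_{\bar a}^\zeta(D_{\bar a})+i\kappa.$$

Write $U_a^2=\mathbb E|u_a^\zeta(D_a)|^2$. Taking imaginary parts gives $\operatorname{Im}\zeta_a>\rho\lambda_aU_{\bar a}^2\operatorname{Im}\zeta_{\bar a}$. Multiplying the two inequalities yields
$$\rho\,U_1U_2<1.\tag{11}$$
Each $U_a$ stays bounded as $\kappa\to0$. Otherwise, along a subsequence, (11) would give $\rho U_{\bar a}\to0$. Then $\zeta_a\to0$, which makes $u_a^\zeta(D_a)$ uniformly bounded. It follows that $\zeta$ also stays bounded.

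Set $w=\rho\Lambda T_jf-\zeta f$, where $\zeta$ acts populationwise. Equation (8) becomes
$$f=u^\zeta(d)(Vf+w)+\frac{p}{1-\zeta d}+o(1).$$
Apply $\rho\Lambda T_j$ and use (R2), (R4) and (8). This gives
$$w_a=-i\kappa f_a+\rho\lambda_aT_j\big(u_{\bar a}^\zeta(d_{\bar a})\,w_{\bar a}\big)+o(1).$$
By duality and (R2), the numbers $\bar w_a=\limsup\|w_a\|$ satisfy
$$\bar w_a\le\kappa+\rho\lambda_aU_{\bar a}\,\bar w_{\bar a}.$$
The product of the two coefficients is $\rho^2U_1U_2$, which is at most $\rho$ by (11). Hence
$$\bar w_a\le\frac{C\kappa}{1-\rho}.$$
This is the first essential use of $\rho<1$.

Let $\kappa\to0$ along a sequence for which $\zeta\to(F_1,F_2)$. We obtain
$$\rho\lambda_aT_jf_{\bar a}=F_af_a+o(1),\tag{12}$$
and (10) follows.

Pass to a subsequence on which $\|f_a\|\to\nu_a$. For $\eta>0$, define
$$\tau(t)=\frac{t}{|1-F_at|^2+\eta},\qquad I_a=\mathbb E\,D_a\tau(D_a)>0.$$
Pair (10) with $\tau(d_a)Vf_{\bar a}$. The right side tends to $I_a\nu_{\bar a}^2$. By Cauchy–Schwarz and (R2), the left side has limiting modulus at most $\sqrt{I_a}\,\nu_{\bar a}\nu_a$. Thus $\sqrt{I_a}\,\nu_{\bar a}\le\nu_a$.

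Since $\nu_1^2+\nu_2^2=1$, both $\nu_a$ are positive. The vectors in (12) are real, so both $F_a$ are real.

Letting $\eta\downarrow0$ shows that $F_aD_a\ne1$ almost surely and that $\mathbb Eu_a^2\le\nu_a^2/\nu_{\bar a}^2$. This proves the inequality in (9). Finally, $u_a^\zeta(D_a)\to u_a$ almost surely, with bounded second moments. The means therefore converge, which proves the equation in (9). ∎

Put $F=F_1$, $S=\mathbb Eu_1$ and $K=1/(1-gF_2)$. Then $u_2=gK$, and (9) is exactly (3) and (4).

### D. Existence of a small increment

A procedure might try to avoid Lemma 2 by reaching a fixed point in one large final step. The freshness of the last Gaussian vector prevents this.

**Lemma 3.** *Along a regular sequence, suppose that $\|r(x)\|\to0$ and $\liminf q(x)>0$. Then $\|x\|$ is bounded. If $X$ has any limiting empirical law of $x$, there are real $F,S,K$ satisfying (3) and (4).*

*Proof.* The vectors $\phi(x)$ and $A\phi(x)$ lie in $H$, and $J$ is bounded there. Hence $v$, $b$ and $z$ are bounded. By (5),
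$$z=b+Vv+\rho\Lambda V^*v+o(1).\tag{13}$$
Define $\sigma_j=\|Q_jv\|$ and, for $j<k$,
$$z^j=b+VP_jv+\rho\Lambda P_jV^*v\in\mathcal K_j.$$
Both $P_jv$ and $P_{j+1}v$ lie in $\mathcal K_j$. Rule (R1) gives, uniformly in $j$,
$$z-z^j=(V+\rho\Lambda T_j)Q_jv+o(1),\qquad \|T_jv\|\le\sigma_{j+1}+o(1).\tag{14}$$

Let $c_j=\langle v,e_j\rangle$, and let $a$ be the population of $Z_j$. By (13) and (14),
$$z=z^{j-1}+c_jZ_j+O(\sigma_j)+o(1).$$
Apply $\Phi$, pair with $Z_j$ and use (R3):
$$\langle Z_j,v\rangle=c_j\operatorname{av}\phi_a'(z_a^{j-1}+c_jZ_j)+O(\sigma_j)+o(1).$$
The left side has modulus at most $\|T_{j-1}v\|\le\sigma_j+o(1)$. The average is bounded below, because $\phi_a'$ is positive and continuous and its argument has bounded norm. Therefore $|c_j|\le C\sigma_j+o(1)$. After enlarging $C$,
$$\sigma_{j-1}\le C\sigma_j+o(1)\qquad(1\le j\le k).\tag{15}$$
For each integer $l\ge0$, rule (R1) also gives
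$$\max_{j<k}\big\|T_j\big[\Phi'(z^j)^l\,(\Phi(z^j)-P_jv)\big]\big\|\to0.\tag{16}$$

Choose $\theta_n\to0$ so slowly that each of the countably many errors in (14)–(16) is $o(\theta_n)$. Let $j$ be the first index with $\sigma_j\le\theta_n$. It exists because $\sigma_k=0$, and it is positive because $\sigma_0^2\ge q(x)$. By (15), $\sigma_j\ge\theta_n/(2C)$.

Set
$$f=\frac{Q_jv}{\sigma_j},\qquad p=\frac{\Phi(z^j)-P_jv}{\sigma_j},\qquad d=\frac{\Phi(z)-\Phi(z^j)}{z-z^j}.$$
Here and below, a divided difference at equal arguments means the derivative.

Equation (14) gives the first relation in (8), and hence shows that $p$ is bounded. It also gives $z-z^j=o(1)$, so $d=\Phi'(z^j)+o(1)$. The second relation in (8) follows from (16), polynomial approximation and (R4). Now apply Lemma 2 with $z^\circ=z^j$. ∎

Lemma 3 holds at every gain. Conditions (A) and (B$_\gamma$) enter only through the following bound.

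**Lemma 4.** *Let $0\le\rho\le1$ and $D\in(0,1]$. Equations (3) and (4) imply $F\le\rho g(\rho+\sqrt\alpha)$. They also imply $F<1$ whenever $\rho g\sqrt\alpha+\sqrt{\rho\beta\,\mathbb ED}<1$.*

*Proof.* By (4), $|KS|\le1/g$. Thus $K=1+\rho\beta KS\le1+\rho/\sqrt\alpha$. Since $F=\rho g\sqrt\alpha\,K$, the first claim follows.

The second claim is immediate if $K\le1$. Suppose that $K>1$. The identity $u^2/D=u+Fu^2$, Cauchy–Schwarz and (4) give
$$S^2\le\mathbb ED\,(S+F\,\mathbb Eu^2)\le\mathbb ED\,\Big(S+\frac{\rho}{\beta K}\Big).$$
Multiplying by $(\rho\beta K)^2$, we find
$$(K-1)^2\le\rho\beta\,\mathbb ED\;K(K-1+\rho^2)\le\rho\beta\,\mathbb ED\;K^2.$$
Hence $1/K\ge1-\sqrt{\rho\beta\,\mathbb ED}>\rho g\sqrt\alpha$, which is $F<1$. ∎

### E. Eliminating the dependence on history

**Proposition 1.** *Along a regular sequence, suppose that $\|r(x)\|\to0$, that $q(x)\ge\gamma>0$, and that (A) or (B$_\gamma$) holds. Then every limit of $\mathcal L(x)$ is the law of an admissible solution.*

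*Proof.* Take $F_a$ and $u_a$ from the proof of Lemma 3, and put $U_a^2=\mathbb Eu_a^2$. Since $\phi'=1-\phi^2$, Lemma 4 gives $F=F_1<1$. The functions
$$\psi_a=\phi_a\circ(\mathrm{id}-F_a\phi_a)^{-1}$$
are therefore well defined and have bounded Lipschitz derivatives. Explicitly, $\psi_2(t)=gKt$. Write $\psi=(\psi_1,\psi_2)$.

The history-dependent part of the reaction term is the bounded vector $w\in H$ defined by
$$w_a=\rho\lambda_aV^*v_{\bar a}-F_av_a.$$
Put $R=b+Vv+w$. By (13), $R_a=z_a-F_a\phi_a(z_a)+o(1)$. Consequently,
$$v=\psi(R)+o(1),\qquad \operatorname{av}\psi_a'(R_a)\to\mathbb Eu_a,\qquad \|\psi_a'(R_a)\|\to U_a.\tag{17}$$
We claim that $w=o(1)$.

Fix a small $\Delta>0$, and give index $l$ the weight $\langle v,e_l\rangle^2+\langle w,e_l\rangle^2$. Isolate each index at which the cumulative weight crosses a multiple of $\Delta^2$. This divides $\{1,\dots,k\}$ into a bounded number of intervals, each of which is a singleton or has weight at most $\Delta^2$. Along a subsequence, their number and types are constant.

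We proceed backward through the intervals. Consider $(i,j]$, assume that $Q_jw=o(1)$, and put $\Pi=Q_i-Q_j$. With $R^i=b+VP_iv+P_iw\in\mathcal K_i$, we have
$$R=R^i+VQ_iv+\Pi w+o(1).$$

*Singleton interval.* The vector $\Pi w$ is a multiple of $e_{i+1}$, so $R^i+\Pi w\in\mathcal K_i$. By (R3) and (17),
$$T_iv_{\bar a}=(\mathbb Eu_{\bar a})\,Q_iv_a+o(1).$$
Equation (9) then gives $Q_iw=o(1)$.

*Interval of small weight.* Put $\tilde R=R^i+VQ_iv$. Let $\bar u$ be the divided difference of $\psi$ between $\tilde R$ and $\tilde R+\Pi w$. Then
$$v=\psi(\tilde R)+\bar u\,\Pi w+o(1),\qquad \operatorname{av}\psi_a'(\tilde R_a)=\mathbb Eu_a+O(\|\Pi w_a\|)+o(1).$$
Apply $\Pi T_i$ to the first identity. Using (R3), (9) and $\|\Pi v\|\le\Delta$, we get
$$\|\Pi w_a\|\le\rho\lambda_a\Big(C\Delta+\sup_h\|\bar u_{\bar a}Vh\|\Big)\|\Pi w_{\bar a}\|+o(1).\tag{18}$$
The supremum is over unit vectors $h$ in population $a$ and in the range of $\Pi$.

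To bound it, set $\hat u=\psi'(R^i+VQ_jv)$. This vector is within $C\Delta+o(1)$ of both $\bar u$ and $\psi'(R)$. Since $h$ is orthogonal to $Q_jv$, property (7) makes $Vh$ asymptotically independent of $\hat u_{\bar a}$. Hence
$$\|\hat u_{\bar a}Vh\|\le U_{\bar a}+C\Delta+o(1).$$
By (R4), the supremum in (18) is at most $U_{\bar a}+C\sqrt\Delta+o(1)$. The constant $C$ does not depend on $\Delta$ or on the interval.

Using (18) for both populations gives
$$\limsup\|\Pi w_a\|\le\rho^2\big(U_1+C\sqrt\Delta\big)\big(U_2+C\sqrt\Delta\big)\limsup\|\Pi w_a\|.$$
We have $U_1U_2\le1$ and $\rho<1$, so the coefficient is below one for small $\Delta$. Thus $\Pi w=o(1)$. This completes the induction and proves the claim.

We now have
$$x=b_1+Vv_2+F\phi(x)+o(1),\qquad v_2=gK\,Vv_1+o(1).$$
The second identity gives $\|v_2\|^2\to g^2K^2q$, where $q=\lim q(x)$. By (7) with $j=0$, the field $Vv_2$ is asymptotically Gaussian with this variance and independent of the targets and their copies. The first identity therefore yields (2). Equations (3) and (4) were established in Lemma 3. ∎

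## IV. Results

### A. Classification of accessible slow states

**Theorem 1.** *Fix $\alpha,g,\gamma>0$, $s\ge1$ and $0\le\rho<1$. There are $\varepsilon,\delta>0$ such that the following holds for large $N$ and every forward procedure using at most $\delta N$ products, with probability at least $1-e^{-\delta N}$.*

*If the output satisfies $\|r(x)\|\le\varepsilon$ and $q(x)\ge\gamma$, and if (A) or (B$_\gamma$) holds, then $\mathcal L(x)$ is within $\gamma$ of the law of an admissible solution.*

*Proof.* Suppose that, for every $n$, some realization in $\mathcal G_n$ with $N\ge n$ violates the implication with $\varepsilon=1/n$. These realizations form a regular sequence. Their laws $\mathcal L(x)$ are tight, and any limit contradicts Proposition 1. The implication therefore holds on $\mathcal G_n$ for some $n$. Lemma 1 gives the probability bound. ∎

### B. Every admissible solution is accessible

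**Theorem 2.** *Let $0\le\rho<1$, and fix an admissible solution and $\gamma>0$. There is a forward procedure, with a number of products independent of $N$, whose output has speed at most $\gamma$ and law within $\gamma$ of that solution, with probability tending to one.*

*Proof.* We adapt Bolthausen's iteration [8]. Use the parameters of the solution, and put
$$b=\beta\sum_{\mu\le s}m^\mu\tilde\xi^\mu,\qquad \psi=\phi\circ(\mathrm{id}-F\phi)^{-1}.$$
Start from $y^{-1}=0$ and $v^0=\pm\sqrt q\,\xi^1$, with the sign chosen so that $\pm m^1\ge0$. Iterate in $\mathbb R^N$:
$$y^t=Kv^t+(1-K)y^{t-1},\qquad \eta^t=gBAy^t-Fv^t,\qquad v^{t+1}=\psi(b+\eta^t).$$
Each step needs one product with $W$, since the target part of $W$ is known. By Lemma 1, it suffices to analyze a fixed number of steps along a regular sequence.

Put $h^t=gAy^t$. Both $v^t$ and $h^t$ lie in $H$. We claim that
$$h^t=gK\,Vv^t+o(1),\qquad \eta^t=Vh^t+o(1),\qquad \|v^{t+1}\|^2\to q.$$
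Rule (R1) at $t=0$, and (R3) with the induction hypothesis afterward, give $V^*v^t=Sh^{t-1}+o(1)$. Therefore
$$h^t=gK\,Vv^t+(\rho\beta SK+1-K)h^{t-1}+o(1),$$
and the bracket vanishes by (3). Next,
$$Bh^t=Vh^t+\rho\sqrt\alpha\,V^*h^t+o(1)=Vh^t+Fv^t+o(1).$$
The third assertion follows from (7) and (2).

Let $c_t=\lim\langle v^t,v^{t-1}\rangle$. Then $c_1\in[0,q]$ and $c_{t+1}=\Gamma(c_t)$, where
$$\Gamma(c)=\mathbb E\,\psi(b+\eta)\psi(b+\eta').$$
In this expectation, $b$ is a single-site entry. The pair $(\eta,\eta')$ is centered Gaussian and independent of $b$, with variances $g^2K^2q$ and covariance $g^2K^2c$.

Since $\psi$ is not affine, its Hermite expansion shows that $\Gamma$ is increasing and strictly convex on $[0,q]$. Moreover, $\Gamma(q)=q$ and $\Gamma'(q)=g^2K^2\mathbb Eu^2\le1$. Hence $\Gamma(c)>c$ on $[0,q)$, and $c_t\to q$.

Output $x=b+\eta^t+Fv^{t+1}$. Then $\phi(x)=v^{t+1}$, and $\mathcal L(x)$ converges to the required law. We also have
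$$gA(y^t-v^t)=(1-1/K)(h^t-h^{t-1}).$$
It follows that
$$\|r(x)\|\le C\big(\|v^{t+1}-v^t\|+\|v^t-v^{t-1}\|\big)+o(1),$$
which is below $\gamma$ when $t$ is large. ∎

Under (A), Theorems 1 and 2 give an exact threshold. If an admissible solution exists, active states of any prescribed small speed can be found with $O(1)$ products. If none exists, finding a sufficiently slow state of given positive activity requires $\Omega(N)$ products.

### C. Blackout

Every admissible solution has $m\ne0$. Indeed, suppose that $m=0$. Then $\phi(X)=\psi(gK\sqrt q\,G)$, where $\psi$ is odd and not affine. The strict Gaussian Poincaré inequality and (4) give the contradiction
$$q<g^2K^2q\,\mathbb Eu^2\le q.$$

The next theorem combines this observation with an analysis of states near the origin.

**Theorem 3.** *Let $0\le\rho<1$. Assume (A), and assume that*
$$\beta(\rho+\sigma\sqrt\alpha)(1+\sigma\rho\sqrt\alpha)\ne1\qquad\text{for }\sigma=\pm1.\tag{19}$$
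*There are $\varepsilon,\delta>0$ such that, for large $N$, the output of any forward procedure using at most $\delta N$ products satisfies*
$$\|r(x)\|+|m(x)|\ge\varepsilon\|x\|\tag{20}$$
*with probability at least $1-e^{-\delta N}$. Above capacity, it satisfies the stronger bound*
$$\|r(x)\|\ge\varepsilon\|x\|.\tag{21}$$

*Proof.* As in Theorem 1, it suffices to exclude a regular sequence that violates the inequality with $\varepsilon=1/n$. Along such a sequence, $\|x\|\le\|r(x)\|+C\|\phi(x)\|$ implies $\|x\|\le C'\sqrt{q(x)}$. In particular, the speed tends to zero.

If $q(x)$ has a positive limit, Proposition 1 produces an admissible solution. This is impossible above capacity. In the case of (20), the solution would have $m=0$, which is also impossible.

Suppose then that $q(x)\to0$, so that $z$ and $v$ tend to zero. The error in (13) is now $o(\|v\|)$. Put $\hat b=b/\|v\|$, which is a bounded combination of the $\tilde\xi^\mu$. Apply Lemma 2 with
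$$j=0,\qquad z^\circ=0,\qquad f=v/\|v\|,\qquad d=\Phi(z)/z,\qquad p=d\,\hat b.$$
The condition on $p$ follows from (R1) and (R4).

Here $D_1=1$, so $u_1=S$ and $u_2=gK$ are constants. Lemma 4 gives $F_1<1$, so we may divide in (10). The squares of $Vf$ and $\hat b$ are uniformly integrable, and we obtain
$$f_1=u_1(Vf_2+\hat b_1)+o(1),\qquad f_2=u_2Vf_1+o(1).$$
Pairing the first identity with a target gives
$$(1-\rho\beta S)\langle\xi^\mu,f_1\rangle\to0.$$
The prefactor is $1/K\ne0$, so $\hat b\to0$. Taking norms now shows that $\sigma:=u_1u_2$ equals $\pm1$.

By (9), $u_1=1+\rho\sqrt\alpha\,\sigma$ and $u_2=\beta(\sqrt\alpha+\rho\sigma)$. Their product being $\sigma$ contradicts (19). ∎

Inequality (20) is a precise form of the proposal in Refs. [5, 6]: an active network that is nearly at rest must overlap a target memory.

Both sides of the capacity threshold occur within (A).

*Below capacity.* Fix $\beta>1$. At $\alpha=0$ and $\rho=1$, the equations for one nonzero overlap reduce to $m=\tanh\beta m$. The positive root $m_*$ satisfies $\beta(1-m_*^2)<1$. For small $\alpha$ and $\rho$ near one, the equations therefore define a continuous self-map of a small box around $(m_*,0,0)$ in the variables $(m,F,g^2K^2q)$, with the last two nonnegative. Brouwer's theorem gives a solution. Since $g^2=\alpha\beta^2$ is small, both (4) and (A) hold.

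*Above capacity.* A simple sufficient condition, valid also at $\rho=1$, is
$$\rho\beta\,(1+\alpha+\rho\sqrt\alpha)<1.\tag{22}$$
It implies (A). By Lemma 4, any admissible solution would have $\rho\beta+F<1$. The function $\psi$ has Lipschitz constant $1/(1-F)$. Bessel's inequality in the variables $\xi^\mu$, conditional on $\omega$ and $G$, then gives $|m|\le\rho\beta|m|/(1-F)$. This forces $m=0$, which we have excluded.

### D. Trajectories

**Corollary.** *Let $x(0)$ be independent of the background patterns and their copies, with $\|x(0)\|$ between fixed positive constants. Under the hypotheses of Theorem 1 or Theorem 3, there are $\varepsilon,c>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, the conclusion of that theorem holds simultaneously at*

1. *the first $cN$ iterates of $x\mapsto x+\Delta t\,r(x)$, for any given $\Delta t>0$;*
2. *all points $x(t)$ of the solution of (1) with $0\le t\le cN^{1/4}$.*

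For the first statement, let the procedure output the first iterate that violates the conclusion, if there is one. The second statement is proved in Appendix A.

### E. The reciprocal limit

**Proposition 2.** *The following statements about (1) hold with probability tending to one.*

1. *If $0\le\rho\le1$ and $\|x(0)\|$ is bounded, then for all $T$,*
$$\int_0^T\|\dot x\|^2\,dt\le C\big(1+(1-\rho)T\big),$$
*where $C$ does not depend on $\rho$ or $N$.*
2. *Let $\rho=1$ and $\beta(1+\sqrt\alpha)^2>1$. Let $x(0)=a_0Z$, where $Z$ is an independent standard Gaussian vector and $a_0>0$ is a sufficiently small constant. Then $q(x(t))\ge c$ for all $t\ge T_0$, with $c>0$ and $T_0$ independent of $N$.*

The proof is in Appendix B. Now take
$$1+\alpha+\sqrt\alpha<1/\beta<(1+\sqrt\alpha)^2.$$
By (22), the network is above capacity for every $\rho\in[0,1]$. At $\rho=1$, it stays active and reaches any prescribed small speed in a time independent of $N$. An Euler scheme follows it with a bounded number of products, so Theorem 1 and inequality (21) are false at $\rho=1$. For every $\rho<1$ sufficiently close to one, (19) holds and so does (21). In this interval of gains, the transition is therefore exactly at $\rho=1$.

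## V. Discussion

### A. Methods

Conditioning a Gaussian matrix on successive products is the method of Bolthausen [8] and of Bayati and Montanari [9]. Related conditioning underlies query lower bounds for eigenvector problems [10]. Li and Wei [11] combined orthonormalized iterates with uniform concentration to follow message passing for a growing number of steps. Message passing with partially symmetric matrices was developed in Ref. [12]. Lemma 1 and Theorem 2 adapt these ideas. The imaginary-part identity behind (11) is standard for self-consistent equations of Marchenko–Pastur type [13].

The new ingredients are the small increment constructed in Lemma 3 and the two contractions in Lemma 2 and Proposition 1. Together they show that the static cavity equations constrain every forward procedure that finds a slow state.

### B. Prior work on memory and nonreciprocity

Fixed-point equations for graded neurons go back to Kühn, Bös and van Hemmen [3] and to Shiino and Fukai [14]. A recent cavity derivation that includes the stability condition appears in Ref. [15]. These derivations assume the form of the cavity field. Proposition 1 derives it for accessible slow states when $\rho<1$ and (A) or (B$_\gamma$) holds. For symmetric networks, slow relaxation beyond the replica-symmetric capacity has been studied numerically in Refs. [4, 16].

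The expectation that asymmetry destroys glassy relaxation originates in Refs. [5, 6] and in the work of Crisanti and Sompolinsky [17] and of Cugliandolo, Kurchan, Le Doussal and Peliti [18]. Fournier and Urbani [19] recently found chaos at every nonzero asymmetry in a class of mean-field models. For tanh networks with random weights, the simulations of Martí, Brunel and Ostojic [20] could not decide whether aging survives partial symmetry. Auffinger and Biswas [21] obtained rigorous dynamical results for nonreciprocally coupled spherical spin glasses. Our results differ in treating Hebbian weights, arbitrary forward procedures and times that grow polynomially with $N$.

### C. Prior work on algorithmic barriers

The closest lower bound is that of Dereziński, Epperly and Meyer [22]. They show that solving a linear system without access to the transpose can require order $N$ products. Theorem 1 is a nonlinear counterpart, and Theorem 2 identifies its exact threshold under (A). Montanari and Subag [23] prove tight barriers for solving random polynomial equations with algorithms that are Lipschitz in the data. We require no continuity of the procedure, but we restrict its access to the matrix.

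### D. Outlook

Our theorems concern accessibility. Other fixed points may exist, and procedures with access to $W^{\mathsf T}$ may find them. The constants $\varepsilon$ and $\delta$ come from compactness and are not explicit.

Inequality (21) excludes a slowdown at fixed activity. It does not by itself exclude decay to the silent state, or a slowly aging component beneath persistent fast motion. We have therefore not settled the full stationarity question raised in Ref. [4].

The proof uses Gaussian background patterns and pairwise interactions. Extending it to binary backgrounds and dense memories remains open. So does the case $F\ge1$, where a neuron's effective response becomes multivalued. Lemma 3 still applies there, but Proposition 1 does not. Discrete spin models are believed to remain glassy under a finite amount of asymmetry [24], so the behavior in that regime may be different.

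## Appendix A: Continuous time

With probability $1-e^{-cN}$, the operator norm of $W$ is bounded by a constant. On this event, $r$ is Lipschitz and $r(0)=0$. Since $\phi$ is bounded, the solution satisfies
$$C^{-1}e^{-Ct}\le\|x(t)\|\le C.$$

Take a real state of bounded norm. On the complex ball of unnormalized Euclidean radius $1/2$ around it, $r$ is holomorphic and has Euclidean norm at most $C\sqrt N$. The solution from that state is therefore holomorphic, and stays in the ball, for complex $|t|\le2h$, where $h=c_0/\sqrt N$. By Cauchy's estimate, its Taylor polynomial of degree $\ell$ has error at most $2^{-\ell}$ at time $h$.

The Taylor coefficients obey
$$(l+1)x_{l+1}=-x_l+\beta W[\phi(x)]_l,$$
where $[\phi(x)]_l$ depends only on $x_0,\dots,x_l$. One time step thus costs $\ell$ products. By Gronwall's inequality, the accumulated error up to time $T$ is at most $(T/h+1)e^{CT}2^{-\ell}$.

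Choose $\ell=\lceil C_1(T+\log N)\rceil$ with $C_1$ large. The error is then at most $\|x(t)\|/N$ at every mesh point. Inductively, this also keeps the approximate states bounded. The total number of products is $O\big(\sqrt N\,T(T+\log N)\big)$, which is at most $\delta N$ when $T=cN^{1/4}$ and $c$ is small.

Let the procedure output the first approximate mesh point that violates the desired conclusion. The theorems then apply to all these points simultaneously. Every $x(t)$ is within $O(N^{-1/2})\|x(t)\|$ of one of them. The conclusions transfer to $x(t)$ after decreasing $\varepsilon$ and, for Theorem 1, applying it with $\gamma/2$. ∎

## Appendix B: Energy estimates

Let $W_1=N^{-1}\sum_\mu\xi^\mu(\xi^\mu)^{\mathsf T}$. With probability tending to one, $\|W_1\|\le C$ and $\|W-W_1\|\le C\sqrt{1-\rho}$. Hopfield's energy [1] is
$$\mathcal E(x)=-\tfrac\beta2\langle\phi(x),W_1\phi(x)\rangle+\operatorname{av}\big(x\phi(x)-\log\cosh x\big).$$
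The averaged function lies between $0$ and $\min(x^2/2,\log2)$, so $\mathcal E$ is bounded.

Put $\dot\phi=\phi'(x)\dot x$. Since $0<\phi'\le1$,
$$\frac{d\mathcal E}{dt}=-\big\langle\dot x-\beta(W-W_1)\phi,\ \dot\phi\big\rangle\le-\tfrac12\|\dot\phi\|^2+C(1-\rho).$$
Also, $\ddot x=-\dot x+\beta W\dot\phi$ gives
$$\frac{d}{dt}\|\dot x\|^2\le-\|\dot x\|^2+C\|\dot\phi\|^2.$$
Integrating these two inequalities proves the first statement of Proposition 2.

For the second statement, let $\rho=1$, $L=\beta W-1$ and $\bar x(t)=a_0e^{tL}Z$. The spectral law of $W$ converges to the Marchenko–Pastur law with upper edge $(1+\sqrt\alpha)^2$ [13]. This law gives positive mass to eigenvalues above $1/\beta$. For a large fixed $T_0$, concentration of Gaussian quadratic forms therefore gives
$$\langle\bar x(T_0),L\bar x(T_0)\rangle\ge a_0^2$$
with probability tending to one.

Conditional on $W$, the entries of $e^{tL}Z$ are Gaussian with bounded variance for $t\le T_0$. Consider their empirical $L^6$ norm at $T_0$, and their $L^6$ norm over both neurons and $[0,T_0]$. Each has bounded mean and is an $O(N^{-1/6})$-Lipschitz function of $Z$ in the Euclidean metric. Both are thus bounded with probability tending to one.

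Using $|y-\phi(y)|\le|y|^3/3$ and Gronwall's inequality, we find
$$\|x(T_0)-\bar x(T_0)\|+\|\phi(x(T_0))-\bar x(T_0)\|\le Ca_0^3.$$
Hence $\mathcal E(x(T_0))\le-a_0^2/2+Ca_0^4\le-a_0^2/4$ for small $a_0$. The energy cannot increase afterward, and $\mathcal E\ge-Cq$. The activity therefore stays bounded below. ∎

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982); **81**, 3088 (1984).

[2] D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. Lett. **55**, 1530 (1985).

[3] R. Kühn, S. Bös and J. L. van Hemmen, Phys. Rev. A **43**, 2084 (1991).

[4] D. G. Clark, *Transient dynamics of associative memory models*, arXiv:2506.05303.

[5] J. A. Hertz, G. Grinstein and S. A. Solla, *Memory networks with asymmetric bonds*, AIP Conf. Proc. **151** (1986).

[6] G. Parisi, J. Phys. A **19**, L675 (1986).

[7] J. R. L. de Almeida and D. J. Thouless, J. Phys. A **11**, 983 (1978).

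[8] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[9] M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011).

[10] M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC (2018).

[11] G. Li and Y. Wei, *A non-asymptotic framework for approximate message passing in spiked models*, arXiv:2208.03313.

[12] M.-Y. Gueddari, W. Hachem and J. Najim, *Elliptic approximate message passing and an application to theoretical ecology*, arXiv:2402.08271.

[13] V. A. Marchenko and L. A. Pastur, Math. USSR Sb. **1**, 457 (1967).

[14] M. Shiino and T. Fukai, J. Phys. A **25**, L375 (1992).

[15] M. Del Gaudio, F. Ghimenti and S. Ganguli, *Short-term plasticity recalls forgotten memories through a trampoline mechanism*, arXiv:2511.22848.

[16] Y. Sumikawa and Y. Kabashima, *Testing the role of diagonal interactions in high-order Hopfield models via dynamical mean-field theory*, arXiv:2604.03115.

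[17] A. Crisanti and H. Sompolinsky, Phys. Rev. A **36**, 4922 (1987).

[18] L. F. Cugliandolo, J. Kurchan, P. Le Doussal and L. Peliti, Phys. Rev. Lett. **78**, 350 (1997).

[19] S. Fournier and P. Urbani, *Chaos in high-dimensional dynamical systems with tunable non-reciprocity*, arXiv:2601.04702.

[20] D. Martí, N. Brunel and S. Ostojic, Phys. Rev. E **97**, 062314 (2018).

[21] A. Auffinger and R. Biswas, *Langevin dynamics of non-reciprocally coupled spherical spin glasses*, arXiv:2610.38230.

[22] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842.

[23] A. Montanari and E. Subag, *Tight Lipschitz hardness for solving random polynomial equations*, arXiv:2611.28390.

[24] M. Fruchart and V. Vitelli, *Nonreciprocal many-body physics*, arXiv:2602.11111.
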